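\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[letterpaper]{geometry}
\usepackage[superscript]{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}

\title{The $2/\sqrt3$ Rule: The Sharp Band Limit for Well-Conditioned Wigner Bilinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stacks of Wigner bilinear blocks realize every rotation-equivariant polynomial, but the known proof lets the hidden band limit grow with the degree of the target and does not control the weights.
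We determine the band limit that numerical stability requires.
For inputs and outputs of angular degree at most $L$, a hidden band limit of $2L/\sqrt3+O(\sqrt L)$ realizes equivariant polynomials of every degree exactly, given enough width and depth.
At each fixed degree, the sensitivity to rounding is polynomial in $L$ and in the input and output dimensions.
The constant $2/\sqrt3$ is optimal.
For large $L$ we give a quartic invariant that two blocks of band limit $L$ realize exactly.
Yet for fixed $\beta<2/\sqrt3$, every purely bilinear network of band limit $\beta L$, any width and depth $K=o(L)$ that approximates it to within a small constant times $16^{-K}$ has sensitivity exponential in $L$.
For expansions in coupling trees we identify the threshold for every compact connected Lie group.
With bilinear products it depends only on the dimension of the group and grows as its square root.
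For SO(3), trilinear products lower it to $1$.
The lower bounds are asymptotic in $L$.
\end{abstract}

\section{Introduction}

Equivariant networks obtain their nonlinearity by multiplying features and discarding the angular degrees above a band limit.
The construction underlies tensor field networks~\cite{tfn}, Clebsch--Gordan networks~\cite{cgnet} and interatomic potentials~\cite{mace}, and it extends to other Lie groups~\cite{lie}.
Its most recent form is the Wigner bilinear network (WBN) of the DPA4 potential of Li et al.~\cite{dpa4}, which multiplies pairs of functions on the rotation group.
In all of these models the band limit is a main determinant of cost.

Existing theory gives little guidance on how to choose it.
The completeness theorems of Dym and Maron~\cite{dymmaron}, Maennel et al.~\cite{maennel} and Li et al.~\cite{dpa4} allow intermediate representations as large as the target needs, so their band limit grows with its polynomial degree.
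Later work shows that vector-valued signals supply the individual couplings~\cite{xie,heyraud}, bounds the frequencies reachable by a polynomial readout~\cite{kim}, and bounds the degrees needed to separate point clouds~\cite{hordan}.
Classical invariant theory supplies generating covariants of angular degree $O(L\log L)$, along with symbolic identities that rewrite high intermediate degrees in terms of lower ones~\cite{graceyoung,lercier}.
None of these results controls the coefficients of a band-limited expansion.

The coefficients matter because networks run in finite precision.
An identity that expresses a function of size one as a difference of exponentially large terms cannot be evaluated accurately.
This raises a question that completeness does not answer: which band limit allows every equivariant polynomial to be computed \emph{stably}?

Here we show that the answer is $2/\sqrt3\approx1.155$ times the angular degree $L$ of the inputs and outputs, to leading order.
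There are three results.
(R1) Band limit $2L/\sqrt3+O(\sqrt L)$ realizes polynomials of all degrees, with the frame truncation $|k|\le1$ of DPA4 and with polynomial sensitivity at each fixed degree.
(R2) At any smaller fixed ratio, an explicit quartic forces exponential sensitivity on all purely bilinear networks of depth $K=o(L)$ and error below a small constant times $16^{-K}$.
(R3) For coupling trees of any compact connected Lie group, the threshold equals a Euclidean constant that depends only on the dimension of the group and on the number of factors per product.

The proofs treat a large angular momentum as a classical vector, using standard coherent states~\cite{simon}.
The resulting geometric problem is a tree version of the Steinitz rearrangement lemma~\cite{steinitz}, and is related to the small subset sums of Ambrus, B\'ar\'any and Grinberg~\cite{abg}.
The hard quartic comes from the coherent tetrahedron that Livine and Speziale introduced in quantum gravity~\cite{livine}.
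To our knowledge, the threshold, the degree-independent merging argument behind (R1) and (R3), and the network identity behind (R2) are new.

\section{Results}

\subsection{Stable completeness above the threshold}

We measure stability by the \emph{sensitivity} $\kappa$ of a network (Section~\ref{sec:networks}).
If every product is evaluated with an error of $u$ relative to the range of its operands, then the output error is at most $u\kappa$ to first order.

Let $\cV$ and $\cW$ be sums of irreducible representations (irreps) of degree at most $L$.
Let $F:\cV\to\cW$ be an equivariant polynomial of degree $d$, bounded by one on the unit ball.
Then a WBN with at most $d$ blocks and frames $|k|\le1$ realizes $F$ exactly, with hidden band limit $B$ and sensitivity
\begin{equation}
B\le\frac{2}{\sqrt3}L+C\sqrt L,
\qquad
\kappa\le(L+\dim\cV+\dim\cW)^{Cd}.
\label{eq:upper}
\end{equation}
The constant $C$ is absolute (Supplementary Theorem~\ref{thm:wbn}a).
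In particular, one band limit serves all degrees $d$.
The width is not restricted.

\subsection{Exponential sensitivity below the threshold}

For large $L$ there is an explicit invariant $T$ of four features of degree $L$, linear in each and bounded by one on the unit ball, with the following properties (Supplementary Theorem~\ref{thm:wbn}b).
Two blocks of band limit $L$ realize $T$ exactly.
However, any bilinear network with band limit $B\le 2L/\sqrt3$, $K$ blocks, uniform error $\varepsilon$ and sensitivity $\kappa$ obeys
\begin{equation}
\varepsilon+L\,\kappa\,\exp\!\left(-\frac{(2L/\sqrt3-B)^2}{4L}\right)\ge c\,16^{-K},
\label{eq:lower}
\end{equation}
where $c>0$ is absolute.
The bound holds for every width and for every choice of equivariant bilinear products, including full-frame Wigner products.

Exact representability and stable representability therefore have different thresholds.
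At any fixed depth $K\ge2$ and small constant error, $T$ can be computed with polynomial sensitivity when $B$ exceeds $2L/\sqrt3$ by $C\sqrt L$ and $K\ge4$.
It cannot when $B$ falls short of $2L/\sqrt3$ by much more than $\sqrt{L\log L}$.

The mechanism is geometric.
Take four angular momenta of length $L$ pointing to the vertices of a regular tetrahedron.
They sum to zero, so an invariant can depend strongly on them, but any two of them sum to length $2L/\sqrt3$.
A bilinear network must begin by multiplying two of them, and a smaller band limit retains only an exponentially small tail of that product.
The upper bound shows that no configuration of any number of angular momenta is worse.

\subsection{Trilinear products and other groups}

Call $\beta_r(D)$ the least $\beta\ge1$ with the following property.
Any vectors in the unit ball of $\R^D$ whose total lies in that ball can be added up, at most $r$ at a time, with all intermediate sums of length at most $\beta$.
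Let $G$ be a compact connected Lie group of dimension $D$, and measure an irrep by the length of its highest weight.

Then $\beta_r(D)$ is the threshold for expansions in coupling trees with at most $r$ factors per product (Supplementary Theorem~\ref{thm:trees}).
At band limit $\beta_r(D)L+C\sqrt L$, every unit invariant of $n$ irreps of size at most $L$ is a combination of unit coupling trees whose coefficients have $\ell^2$ norm at most $C^n$.
Here $C$ depends on neither $L$ nor $n$.
At band limit $\beta L$ with $1\le\beta<\beta_r(D)$, some invariants of a fixed number of irreps have no expansion with coefficients of subexponential total size.
Table~\ref{tab:values} lists the values.

\begin{table}[ht]
\centering
\caption{Threshold ratio of hidden to input band limit.}
\label{tab:values}
\begin{tabular}{llll}
\toprule
\textbf{Group} & \textbf{Products} & \textbf{Threshold} & \textbf{Proved for}\\
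\midrule
SO(3) & bilinear & $2/\sqrt3$ & trees, and networks as in Eqs.~\eqref{eq:upper}--\eqref{eq:lower}\\
SO(3) & up to trilinear & $1$ & trees\\
Dimension $D$ & bilinear & in $[\sqrt{2D}/3,\ 2\sqrt D]$ & trees\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

A channel of band limit $B$ stores $(B+1)^2$ coefficients.
Stable bilinear completeness thus costs asymptotically one third more coefficients per channel than the input carries, whatever the polynomial degree.
For tree expansions, the alternative is a product of three features, which removes the overhead to leading order.
For large groups the overhead is no longer modest, since the ratio grows as $\sqrt{\dim G}$.

The results concern large $L$.
At $B=L$ the exponent in Eq.~\eqref{eq:lower} is about $0.006L$, which is negligible for the band limits $L\le5$ of DPA4.
In that range quartic invariants are in fact well conditioned at $B=L$ (Supplementary Remark~\ref{rem:four}).
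The lower bound covers the purely bilinear blocks for which Li et al.\ prove completeness, and does not cover scalar gates or normalization layers.
It leaves open whether depth can buy a stable approximation with error larger than $16^{-K}$.
We have not tried to optimize the constant $C$ in Eq.~\eqref{eq:upper}, and the exact value of $\beta_2(D)$ for $D>3$ remains to be found.

\section{Methods}

\subsection{Bilinear networks and sensitivity}
\label{sec:networks}

Let $V_l$ be the real irrep of SO(3) of degree $l$.
A \emph{bilinear network} with $K$ blocks maps an input $x$ to an output $f(x)$ through finitely many products
\[
y_p=\cP_p(a_p,b_p),
\]
each assigned to one block.
Each $\cP_p$ is an equivariant bilinear map between orthogonal representations.
The operands $a_p,b_p$ are equivariant affine functions of $x$ and of the products of earlier blocks.
The output is an equivariant affine function of $x$ and all products.
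The network has \emph{band limit} $B$ if all these representations contain only degrees $l\le B$.

In a WBN~\cite{dpa4}, each operand is a function
\[
\sum_{l\le B}\ \sum_{|m|\le l}\ \sum_{|k|\le\min(l,k_{\max})}u^{(l)}_{mk}D^{(l)}_{mk}(g)
\]
on SO(3), where the $D^{(l)}$ are the real Wigner matrices.
These functions carry the $L^2$ norm of the normalized Haar measure.
The map $\cP_p$ multiplies two of them and projects the result orthogonally onto the same space.
Skip connections make earlier products available to later blocks.

For a polynomial map $P$ of the input, let $\|P\|$ be the supremum of $\|P(x)\|$ over the unit ball.
Let $\Lambda_p(x)$ be the derivative of the output with respect to an additive perturbation of $y_p$.
The sensitivity is
\begin{equation}
\kappa=\sum_p\|\Lambda_p\|\,\|\cP_p\|\,\|a_p\|\,\|b_p\|,
\label{eq:kappa}
\end{equation}
where $\|\cP_p\|$ is the bilinear operator norm.
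It is unchanged when hidden features are rescaled.
If there are $w$ products, then at some input the relative error of a single one is amplified by at least $\kappa/w$.
The definition adapts the growth factors used for bilinear algorithms~\cite{miller,bini} to any depth.

\subsection{Trees of vectors}
\label{sec:trees}

An \emph{$r$-tree} on a finite set is a family of nonempty subsets, called nodes, any two of which are nested or disjoint.
It contains the whole set, called the root, and all singletons.
Every node with more than one element has between $2$ and $r$ maximal proper subnodes, its children.
For vectors $v_i$ write $v_S=\sum_{i\in S}v_i$.

Thus $\beta_r(D)$ is the least $\beta\ge1$ such that every finite family in the unit ball of $\R^D$, with total in that ball, has an $r$-tree with $|v_S|\le\beta$ at all nodes.

An $r$-tree on $\{0,1,\dots,n\}$ can be \emph{re-rooted at $0$}.
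Replace each node containing $0$ by its complement and discard the empty set.
The result is an $r$-tree on $\{1,\dots,n\}$.

\subsection{Coupling trees}

Let $G$ be a compact connected Lie group of dimension $D\ge1$, with a fixed invariant inner product on its Lie algebra.
The \emph{size} of the complex irrep $V_\lambda$ is the length $|\lambda|$ of its highest weight.
For SO(3) we normalize so that the size is the degree $l$.
For every tensor product of at most $r$ irreps, fix an orthogonal decomposition into isometrically embedded irreps.

A \emph{coupling tree} in $\cH=V_{\lambda_1}\otimes\dots\otimes V_{\lambda_n}$ is an $r$-tree on the factors with an irrep at each node.
The leaves carry the $V_{\lambda_i}$ and the root carries the trivial irrep.
Each internal node also carries one of the fixed embeddings of its irrep into the tensor product of its children.
Composing the embeddings gives a unit invariant vector $\tau\in\cH$.
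The tree has band limit $B$ if all its irreps have size at most $B$.

\clearpage
\renewcommand{\thesection}{S-\arabic{section}}
\providecommand{\theHsection}{}
\renewcommand{\theHsection}{S-\arabic{section}}
\setcounter{section}{0}
\begin{center}{\LARGE\bfseries Supplementary Information}\end{center}

\section{Mathematical formulation and proofs}

We first compute the Euclidean constants, then transfer them to coupling trees, and finally treat networks.
The letters $C$ and $c$ denote positive constants whose value may change from line to line.

\subsection{The Euclidean constants}

\begin{lemma}[Short sums in three dimensions]
\label{lem:three}
Among two or more vectors in the unit ball of $\R^3$ with sum zero, some two or three have their sum in the unit ball.
\end{lemma}

\begin{proof}
We may assume that no vector is zero.
By Carath\'eodory's theorem, after relabeling,
\[
v_1+av_2+bv_3+ev_4=0,\qquad 1\ge a\ge b\ge e\ge0,\quad a>0,
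\]
where vectors with coefficient zero may be absent.
Put $\sigma=a+b+e$.
If $\sigma\le2$, then
\[
a|v_1+v_2|^2+b|v_1+v_3|^2+e|v_1+v_4|^2
=(\sigma-2)|v_1|^2+a|v_2|^2+b|v_3|^2+e|v_4|^2\le\sigma,
\]
so one of the pairs works.

If $\sigma>2$, then $e>0$ and $a,b\in[\frac12,1]$.
Expanding, and using the linear relation to eliminate the inner products, gives
\begin{multline*}
a(a-e)|v_1+v_2|^2+b(b-e)|v_1+v_3|^2+ab|v_1+v_2+v_3|^2\\
+ae|v_1+v_2+v_4|^2+be|v_1+v_3+v_4|^2\\
=\bigl[(1-a)^2+(1-b)^2+ab-1\bigr]|v_1|^2+ab|v_2|^2+ab|v_3|^2+e(a+b-e)|v_4|^2 .
\end{multline*}
The bracket is convex in each variable and nonpositive at the corners of $[\frac12,1]^2$, so it is nonpositive.
Also $e(a+b-e)\le ab$.
The right side is therefore at most $3ab\le a^2+ab+b^2$.
The weights on the left are nonnegative and sum to $a^2+ab+b^2$, so one of the five sums has length at most one.
\end{proof}

\begin{theorem}[Values of the constants]
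\label{thm:beta}
We have $\beta_2(3)=2/\sqrt3$ and $\beta_3(3)=1$.
For every $D$, $\sqrt{2D}/3\le\beta_2(D)\le2\sqrt D$, and $\beta_r(D)\le\beta_2(D)$ for $r\ge2$.
\end{theorem}

\begin{proof}
\emph{Step 1 (three dimensions).}
Append to the family the negative $v_0$ of its total.
Repeatedly replace a pair or triple from Lemma~\ref{lem:three} by its sum.
This builds a $3$-tree with all node sums in the unit ball.
Re-rooting at $0$ preserves their lengths, because the extended family sums to zero.
Hence $\beta_3(3)=1$.

If $x,y,z$ and $x+y+z$ lie in the unit ball, then
\[
|x+y|^2+|x+z|^2+|y+z|^2=|x|^2+|y|^2+|z|^2+|x+y+z|^2\le4 .
\]
Every ternary node can thus be split through a pair of length at most $2/\sqrt3$.
Conversely, three vertices of a regular tetrahedron inscribed in the unit sphere have a total of length $1$, and all their pair sums have length $2/\sqrt3$.

\emph{Step 2 (upper bound in dimension $D$).}
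We use a standard rounding fact: vectors $w_j$ in the unit ball admit signs with $|\sum\pm w_j|\le\sqrt D$.
Indeed, a vertex of $\{t\in[-1,1]^n:\sum t_jw_j=0\}$ has at most $D$ fractional coordinates.
Rounding them independently to $\pm1$ without bias gives mean square length at most $D$.

Given a node $S$, pair its vectors.
Apply the fact to the half-differences of the pairs and to half of the leftover vector, if there is one.
The signs split $S$ into two nonempty parts with sums $v_S/2\pm y$, where $|y|\le\sqrt D$.
The bound $|v_S|\le2\sqrt D$ therefore passes from each node to its children.
Every $2$-tree is also an $r$-tree.

\emph{Step 3 (lower bound in dimension $D$).}
Take the $n=D+1$ unit vertices of a centered regular simplex.
Every $2$-tree has a node with $k\in[n/3,2n/3]$ elements.
Its squared length is $k(n-k)/D\ge2D/9$.
\end{proof}

\begin{lemma}[A nearly cancelling subfamily]
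\label{lem:block}
There is $m=m(D)$ such that any $m$ vectors in the unit ball of $\R^D$ whose total has length at most $3\sqrt m$ contain a subfamily $S$ with $|S|\ge2$ and $|v_S|\le1/2$.
\end{lemma}

\begin{proof}
The Steinitz lemma~\cite{steinitz} states that vectors of length at most one in $\R^D$ with sum zero can be ordered so that all partial sums have length at most $D$.
Subtract the mean from our vectors and order them so that the partial sums have length at most $2D$.
Cover the ball of that radius by $P$ sets of diameter at most $1/4$, and take $m=(24P)^2$.
Two of the partial sums with indices $0,2,\dots,2P$ lie in the same set.
The vectors between those indices form a family $S$ with $2\le|S|\le2P$.
Restoring the mean gives $|v_S|\le1/4+2P\cdot3/\sqrt m=1/2$.
\end{proof}

\subsection{Coherent vectors}

Let $J^1,\dots,J^D$ be the Hermitian generators of $G$ for an orthonormal basis of its Lie algebra.
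On $V_\lambda$ the Casimir operator $J^2=\sum_a(J^a)^2$ equals $|\lambda|^2+2\langle\lambda,\rho\rangle$, where $\rho$ is the half-sum of the positive roots.
For a unit vector $u\in\R^D$, the spectrum of $u\cdot J$ lies in $[-|\lambda|,|\lambda|]$.

A \emph{coherent vector} $z(g)$ is the image under $g\in G$ of a unit highest weight vector.
Its mean $v(g)=\langle z(g),Jz(g)\rangle\in\R^D$ has length $|\lambda|$.
Hence
\begin{equation}
\sum_a\|(J^a-v^a(g))z(g)\|^2=2\langle\lambda,\rho\rangle\le C|\lambda| .
\label{eq:variance}
\end{equation}
Inner products are antilinear in the first argument.
By Schur orthogonality, $\psi\mapsto(\dim V_\lambda)^{1/2}\langle z(\cdot),\psi\rangle$ is an isometry into $L^2(G)$.

For $\cH=\bigotimes_{i=1}^nV_{\lambda_i}$, let $W:\cH\to L^2(G^n)$ be the tensor product of these isometries.
The means $v_i$ are functions on $G^n$ and act by multiplication.
For a set $S$ of factors, put $J_S=\sum_{i\in S}J_i$.
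Let $\Pi_S^b$ project onto the components of $\bigotimes_{i\in S}V_{\lambda_i}$ of size at most $b$.
Projectors of nested or disjoint sets commute.

\begin{lemma}[Classical and quantum sums agree]
\label{lem:coherent}
Let $L\ge1$, $|\lambda_i|\le L$ and $|S|\le m$.
With $C$ depending only on $G$ and $m$, for unit $\psi\in\cH$ and $0\le b<b'$,
\begin{align}
\bigl\|\,|v_S|\,W\psi\bigr\|&\le\langle\psi,J_S^2\psi\rangle^{1/2}+C\sqrt L,\label{eq:moment}\\
\bigl\|\mathbf 1_{\{|v_S|\le b\}}\,W\,(1-\Pi_S^{b'})\bigr\|&\le\frac{CL^{3/2}}{b'^2-b^2}.\label{eq:separation}
\end{align}
\end{lemma}

\begin{proof}
Consider first a single factor and put $\xi^a(g)=(v^a(g)-J^a)z(g)$.
The operator $\dim V_\lambda\sum_a\int\xi^a(g)\xi^a(g)^*\,dg$ commutes with $G$, so it is a scalar.
By its trace and Eq.~\eqref{eq:variance}, that scalar is $2\langle\lambda,\rho\rangle$.
This says that $\sum_a\|(v^aW-WJ^a)\psi\|^2=2\langle\lambda,\rho\rangle\|\psi\|^2$.
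Summing over the factors in $S$, the operators $E^a=v_S^aW-WJ_S^a$ satisfy $\|E^a\|\le C\sqrt L$.
Equation~\eqref{eq:moment} follows from the triangle inequality.

Next,
\[
|v_S|^2W-WJ_S^2=\sum_a\bigl(v_S^aE^a+E^aJ_S^a\bigr)
\]
has norm at most $CL^{3/2}$.
We finish with the Davis--Kahan argument~\cite{davis}.
Let $X$ be the operator in Eq.~\eqref{eq:separation}.
Then $\|\,|v_S|^2X-XJ_S^2\|\le CL^{3/2}$ and $\|\,|v_S|^2X\|\le b^2\|X\|$.
On the range of $1-\Pi_S^{b'}$ we have $J_S^2\ge b'^2$, so $\|XJ_S^2\|\ge b'^2\|X\|$.
Combining the three inequalities gives Eq.~\eqref{eq:separation}.
\end{proof}

\subsection{Conditioning of coupling trees}

\begin{theorem}[The threshold for compact groups]
\label{thm:trees}
Let $G$ be a compact connected Lie group of dimension $D\ge1$, and let $r\ge2$.

\textup{(a)} There is $C=C(G,r)$ with the following property.
Let $L\ge1$, $n\ge1$ and $B\ge\beta_r(D)L+C\sqrt L$, and let $\cH$ be a product of $n$ irreps of size at most $L$.
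Every unit invariant $\psi\in\cH$ has an expansion $\psi=\sum c_\tau\tau$ in coupling trees of band limit $B$ with $\sum|c_\tau|^2\le C^n$.
It also has one with $\sum|c_\tau|\le C^n\sqrt{\dim\cH}$.

\textup{(b)} Let $1\le\beta<\beta_r(D)$.
There are $n$ and $c>0$ such that, for all large $L$, some product of $n+1$ irreps of size at most $L$ contains a unit invariant $\psi$ with $|\langle\tau,\psi\rangle|\le e^{-cL}$ for all coupling trees of band limit $\beta L$.
Any expansion of $\psi$ in such trees has $\sum|c_\tau|\ge e^{cL}$.
\end{theorem}

\begin{proof}
For (a), write $\beta_*=\beta_r(D)$ and take $m$ from Lemma~\ref{lem:block}.
We may assume $L\ge L_0(G,r)$, since replacing $L$ by $\max(L,L_0)$ only changes $C$.
Let $n\ge2$, and let $\nu$ be the probability measure on $G^n$ with density $|W\psi|^2$.

\emph{Step 1 (a short sum among boundedly many factors).}
We claim that there is a set $R$ of at most $m$ factors such that, with $\nu$-probability at least $1/2$, some $S\subseteq R$ has $|S|\ge2$ and $|v_S|\le L/2$.

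If $n\le m$, let $S=R$ be the set of all factors.
Then $J_R\psi=0$, and the claim follows from Eq.~\eqref{eq:moment} and Markov's inequality.

If $n>m$, invariance gives
\[
\sum_{i\ne j}\langle\psi,J_i\cdot J_j\psi\rangle=-\sum_i\langle\psi,J_i^2\psi\rangle\le0 .
\]
Averaging over all sets of $m$ factors, we find one, $R$, with $\langle\psi,J_R^2\psi\rangle\le2mL^2$.
By Eq.~\eqref{eq:moment}, $\int|v_R|^2d\nu\le4mL^2$ for large $L$.
So $|v_R|\le3\sqrt m\,L$ with probability at least $1/2$, and Lemma~\ref{lem:block} applies to the vectors $v_i/L$.

\emph{Step 2 (one merge).}
Whenever $|v_S|\le L/2$, the definition of $\beta_*$ provides an $r$-tree $t$ on $S$ with all node sums of length at most $\beta_*L$.
The number of pairs $(S,t)$ with $S\subseteq R$ is at most a constant $N_0$.
Hence one pair has these properties on a set $E$ with $\nu(E)\ge1/(2N_0)$.

Let $B\ge\beta_*L+A\sqrt L$.
Let $\Pi$ be the product of $\Pi_S^L$ and of $\Pi_{S'}^B$ over the other internal nodes $S'$ of $t$.
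For commuting projectors, $1-\prod_j\Pi_j=\sum_j(1-\Pi_j)\prod_{i<j}\Pi_i$.
Apply Eq.~\eqref{eq:separation} with $(b,b')=(L/2,L)$ at the root and with $(b,b')=(\beta_*L,B)$ elsewhere.
This gives
\[
\|\mathbf 1_EW(1-\Pi)\|\le C\bigl(L^{-1/2}+A^{-1}\bigr).
\]
Fix $A$ and $L_0$ so that the right side is at most $\frac12(2N_0)^{-1/2}$.
Since $\|\mathbf 1_EW\psi\|\ge(2N_0)^{-1/2}$, we obtain
\[
\|\Pi\psi\|^2\ge c_0:=\frac1{8N_0}.
\]

\emph{Step 3 (induction on the number of factors).}
We show that, for each invariant $\psi$, there is an orthonormal family of coupling trees of band limit $B$ with
\begin{equation}
\sum_\tau|\langle\tau,\psi\rangle|^2\ge c_0^{\,n-1}\|\psi\|^2 .
\label{eq:frame}
\end{equation}
This is trivial for $n=1$.
For $n\ge2$, label $t$ in all ways allowed by $\Pi$.
Each labeling $\alpha$ gives an isometric embedding $\iota_\alpha$ of an irrep of size at most $L$ into the factors $S$.
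The ranges of the maps $\iota_\alpha\otimes1$ are orthogonal and together form the range of $\Pi$.
The invariants $\psi_\alpha=(\iota_\alpha^*\otimes1)\psi$ therefore satisfy $\sum_\alpha\|\psi_\alpha\|^2\ge c_0\|\psi\|^2$.

Each $\psi_\alpha$ has fewer factors, \emph{all still of size at most $L$}.
The induction hypothesis applies with the same $B$.
Composing the family for $\psi_\alpha$ with $\iota_\alpha\otimes1$, and taking the union over $\alpha$, proves Eq.~\eqref{eq:frame}.

Now let $\tau$ range over all coupling trees of band limit $B$.
By Eq.~\eqref{eq:frame}, the operator $\sum_\tau\tau\tau^*$ is at least $c_0^{\,n-1}$ on the invariants.
Inverting it gives the $\ell^2$ bound.
An orthonormal family has at most $\dim\cH$ members, so
\[
\max_\tau|\langle\tau,\psi\rangle|\ge(c_0^{\,n-1}/\dim\cH)^{1/2}\|\psi\|
\]
for every invariant $\psi$.
The absolutely convex hull of the trees thus contains the ball of that radius, which is the $\ell^1$ bound.

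\emph{Step 4 (proof of (b)).}
There are $v_1,\dots,v_n$ in the unit ball, with total $s$ in the ball, such that every $r$-tree has a node with $|v_S|>\beta$.
These finitely many strict inequalities survive small perturbations.
We may therefore assume that $|v_i|<1$ and $|s|<1$.
We may also assume that, for some integer $q$, each $qv_i$ is the mean of a coherent vector $\zeta_i$ in an irrep $V_{\lambda_i}$, because rescaled dominant weights are dense in the Weyl chamber.

Put $k=\lfloor L/q\rfloor$.
The vector $\zeta_i^{\otimes k}$ is coherent in $V_{k\lambda_i}\subseteq V_{\lambda_i}^{\otimes k}$, an irrep of size at most $L$.
Let $z=\bigotimes_i\zeta_i^{\otimes k}$.

Suppose $|v_S|>\beta$ and put $u=v_S/|v_S|$.
In the state $z$, the observable $u\cdot J_S$ is a sum of $k|S|$ independent bounded variables.
Its mean is $kq|v_S|$, which exceeds $\beta L$ by a fixed multiple of $L$.
On the range of $\Pi_S^{\beta L}$ it is at most $\beta L$.
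Hoeffding's inequality gives
\begin{equation}
\|\Pi_S^{\beta L}z\|\le e^{-cL}.
\label{eq:tail}
\end{equation}

By Eq.~\eqref{eq:variance}, the mean of the total Casimir in $z$ is at most $|s|^2L^2+O(L)$.
So a fixed fraction of $\|z\|^2$ lies in components of size at most $L$.
The number and the dimensions of such irreps are polynomial in $L$.
Hence one isotypic component $z_\mu$ with $|\mu|\le L$ has norm at least $L^{-C}$.
Let $P$ project $V_\mu^*\otimes\bigotimes_iV_{k\lambda_i}$ onto its invariants.
For an orthonormal basis $w_j$ of $V_\mu^*$,
\[
\sum_j\|P(w_j\otimes z)\|^2=\|z_\mu\|^2/\dim V_\mu .
\]
So some unit $w$ has $\|P(w\otimes z)\|\ge L^{-C}$.
Let $\psi$ be the normalization of $P(w\otimes z)$.

Let $\tau$ be a coupling tree of band limit $\beta L$, and re-root it at the factor $V_\mu^*$.
The new tree has a node $S\subseteq\{1,\dots,n\}$ with $|v_S|>\beta$.
Either $S$ or its complement is a node of $\tau$.
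In an invariant vector, complementary sets of factors carry dual irreps, which have equal size.
Thus $\Pi_S^{\beta L}\tau=\tau$.
By Eq.~\eqref{eq:tail},
\[
|\langle\tau,\psi\rangle|=\frac{|\langle\tau,w\otimes z\rangle|}{\|P(w\otimes z)\|}\le L^Ce^{-cL},
\]
and decreasing $c$ absorbs the power of $L$.
The last assertion follows by pairing an expansion of $\psi$ with $\psi$.
\end{proof}

\begin{remark}[Four factors]
\label{rem:four}
For SO(3) and $n=4$ there is an explicit bound.
On invariants,
\[
J_{\{1,2\}}^2+J_{\{1,3\}}^2+J_{\{1,4\}}^2=\sum_iJ_i^2\le4L(L+1).
\]
For integer $B$ we also have $J_S^2\ge(B+1)(B+2)(1-\Pi_S^B)$.
Therefore
\[
\Pi^B_{\{1,2\}}+\Pi^B_{\{1,3\}}+\Pi^B_{\{1,4\}}\ \ge\ 3-\frac{4L(L+1)}{(B+1)(B+2)} .
\]
The right side is positive for all $B\ge2L/\sqrt3$.
For $B=L$ it equals $(6-L)/(L+2)$, which is at least $1/7$ when $L\le5$.
\end{remark}

\subsection{The tetrahedral invariant}

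From now on $G=\mathrm{SO}(3)$ and constants are absolute.
Let $n_1,\dots,n_4$ be the vertices of a regular tetrahedron inscribed in the unit sphere.
Let $z_i$ be a coherent vector in the complexification of $V_L$ with mean $Ln_i$.
Define
\[
I(x_1,x_2,x_3,x_4)=\int_{\mathrm{SO}(3)}\prod_{i=1}^4\langle gz_i,x_i\rangle\,dg .
\]
Real multilinear forms are extended to complex arguments by linearity.

\begin{lemma}[The hard quartic]
\label{lem:tetra}
For large $L$, a positive multiple $T$ of the real or the imaginary part of $I$ on $V_L^4$ satisfies:

\textup{(i)} $|T|\le1$ on real inputs with all $\|x_i\|\le1$, and $|T(z_1,z_2,z_3,z_4)|\ge c$;

\textup{(ii)} $T$ is a sum of inner products $\langle Q(x_i,x_j),Q'(x_k,x_l)\rangle$ of bilinear covariants of degree at most $L$.

\noindent Moreover, for $i\ne j$ and $B\le2L/\sqrt3$,
\begin{equation}
\|\Pi^B_{\{i,j\}}(z_i\otimes z_j)\|\le\delta:=\exp\!\left(-\frac{(2L/\sqrt3-B)^2}{4L}\right).
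\label{eq:delta}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (size on the unit ball).}
The function $F_i(g)=|\langle gz_i,x_i\rangle|$ depends only on $gn_i\in S^2$.
It is at most one, and its $L^2$ norm is at most $(2L+1)^{-1/2}$.
We use the nonlinear Loomis--Whitney inequality~\cite{bcw}.
If three smooth submersions $\pi_i$ from a three-manifold to surfaces have kernels that span the tangent space at a point, then on a neighborhood of that point
\[
\int\prod_{i=1}^3 f_i\circ\pi_i\le C\prod_{i=1}^3\|f_i\|_2\qquad\text{for all } f_i\ge0 .
\]
The maps $g\mapsto gn_i$, $i=1,2,3$, satisfy the hypothesis everywhere, since $n_1,n_2,n_3$ are independent.
By compactness, $|I(x)|\le CL^{-3/2}$.

\emph{Step 2 (size on the tetrahedron).}
This is the Laplace estimate of Livine and Speziale~\cite{livine}.
Let $g$ be the rotation with vector $\xi=\theta u$, where $|u|=1$ and $0\le\theta\le\pi$.
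Then
\[
\langle gz_i,z_i\rangle=\bigl(\cos\tfrac\theta2+\mathrm i\,(n_i\cdot u)\sin\tfrac\theta2\bigr)^{2L}.
\]
We have $\sum_in_i=0$ and $\sum_i(n_i\cdot u)^2=4/3$.
The product over $i$ therefore has modulus at most $\exp(-\frac83L\sin^2\frac\theta2)$.
For small $\xi$ it equals $\exp(-\frac23L|\xi|^2+O(L|\xi|^3))$.
Substituting $\xi=y/\sqrt L$ and using dominated convergence, $L^{3/2}I(z_1,\dots,z_4)$ tends to a positive limit.

Write $I=I_1+\mathrm iI_2$ with real forms $I_1,I_2$.
One of them has modulus at least $|I(z_1,\dots,z_4)|/2$ at $(z_1,\dots,z_4)$.
A small constant times $L^{3/2}$ times that form satisfies (i).

\emph{Step 3 (band limit $L$ suffices algebraically).}
This is a classical symbolic argument~\cite{graceyoung}.
Identify the complexification of $V_L$ with binary forms of order $2L$, and let $[ij]$ be the determinant of the $i$th and $j$th pairs of variables.
The invariants of four factors form a space of dimension $2L+1$.
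The polynomials
\[
([12][34])^a([13][24])^{2L-a},\qquad 0\le a\le2L,
\]
are independent, so they form a basis.
In each of them one of the two exponents is at least $L$.
Divisibility by $[ij]^L$ means that factors $i$ and $j$ couple only to degrees at most $L$.
This gives (ii).

\emph{Step 4 (pair couplings).}
Each $z_i$ is the $2L$th tensor power of a spin-$\frac12$ vector.
Let $u$ be the direction of $n_i+n_j$.
In the state $z_i\otimes z_j$, the observable $u\cdot J$ is a sum of $4L$ independent variables with values $\pm\frac12$.
Its mean is $L|n_i+n_j|=2L/\sqrt3$.
On the range of $\Pi^B_{\{i,j\}}$ it is at most $B$.
Hoeffding's inequality bounds the probability of such a value by $\delta^2$.
\end{proof}

\subsection{The band limit of the Wigner bilinear network}

For a polynomial map $P$, let $P^{(k)}$ be its homogeneous part of degree $k$.
V.~Markov's coefficient inequality~\cite{rivlin} implies that the $k$th coefficient of a real polynomial of degree at most $M$, bounded by one on $[-1,1]$, has modulus at most $M^k/k!$.
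Restricting to lines through the origin gives
\begin{equation}
\|P^{(k)}\|\le\frac{M^k}{k!}\,\|P\|\qquad(\deg P\le M).
\label{eq:markov}
\end{equation}

The next identity expresses the quartic part of any network through its sensitivities and its quadratic features.
No cubic feature appears in it.

\begin{lemma}[Quartic part of a network]
\label{lem:identity}
For every bilinear network,
\begin{equation}
f^{(4)}=\sum_p\Lambda_p^{(2)}\,\cP_p\bigl(a_p^{(1)},b_p^{(1)}\bigr)-\sum_p\Lambda_p^{(0)}\,\cP_p\bigl(a_p^{(2)},b_p^{(2)}\bigr).
\label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
Perturb each product $y_p$ by $t\,\cP_p(a_p^{(1)},b_p^{(1)})$, where the added term is computed in the unperturbed network.
Call the new output $f_t$.
By the chain rule, the derivative of $f_t^{(4)}$ at $t=0$ is the first sum in Eq.~\eqref{eq:identity}.

We now compute $f_t^{(4)}$ directly.
The perturbation leaves all parts of degree $0$ and $1$ unchanged.
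In degree $k\ge2$, the unperturbed products satisfy
\[
y_p^{(k)}=\cP_p\bigl(a_p^{(0)},b_p^{(k)}\bigr)+\cP_p\bigl(a_p^{(k)},b_p^{(0)}\bigr)+\sum_{0<i<k}\cP_p\bigl(a_p^{(i)},b_p^{(k-i)}\bigr).
\]
The first two terms form the linearization of the network at $x=0$, and the last sum acts as a source.
A source $s_p$ at product $p$ therefore contributes $\Lambda_p^{(0)}s_p$ to the output.

The perturbation multiplies every source of degree $2$ by $1+t$, and hence every part of degree $2$.
The same then holds in degree $3$.
In degree $4$, the sources with $i=1,3$ are multiplied by $1+t$ and those with $i=2$ by $(1+t)^2$.
Thus
\[
f_t^{(4)}=(1+t)A+(1+t)^2A',
\]
where $A'$ is the second sum in Eq.~\eqref{eq:identity} and $A$ does not depend on $t$.
The first sum equals $A+2A'$, while $f^{(4)}=A+A'$.
\end{proof}

\begin{theorem}[The $2/\sqrt3$ rule]
\label{thm:wbn}
There are absolute constants $C,c>0$ and $L_0$ with the following properties.

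\textup{(a)} Let $L,d\ge1$.
Let $\cV,\cW$ be nonzero finite sums of real irreps of degree at most $L$, and put $N=L+\dim\cV+\dim\cW$.
Every equivariant polynomial $F:\cV\to\cW$ of degree at most $d$ with $\|F\|\le1$ is realized exactly by a WBN with $k_{\max}=1$, at most $d$ blocks, band limit at most $2L/\sqrt3+C\sqrt L$ and sensitivity $\kappa\le N^{Cd}$.

\textup{(b)} Let $L\ge L_0$ and let $T:V_L^4\to\R$ be the invariant of Lemma~\ref{lem:tetra}.
A WBN with two blocks and band limit $L$ realizes $T$ exactly.
If a bilinear network $f$ has $K$ blocks, band limit $B$ with $L\le B\le2L/\sqrt3$, and sensitivity $\kappa$, then
\[
\|f-T\|+L\,\kappa\,\exp\!\left(-\frac{(2L/\sqrt3-B)^2}{4L}\right)\ge c\,16^{-K}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (expansion in trees).}
The constant term of $F$ is supplied by the bias of the readout.
For $1\le k\le d$, Eq.~\eqref{eq:markov} gives $\|F^{(k)}\|\le e^d$.
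By polarization, the associated symmetric $k$-linear map has norm at most $e^{2d}$.
As an invariant tensor in $\cW\otimes\cV^{\otimes k}$, it has Euclidean norm at most $e^{2d}N^{(d+1)/2}$.

Split $\cV$ and $\cW$ into irreps.
This splits the tensor into at most $N^{d+1}$ invariants of $k+1$ irreps each.
Apply Theorem~\ref{thm:trees}(a) with $r=2$, using $\beta_2(3)=2/\sqrt3$ from Theorem~\ref{thm:beta}.
We may take the Clebsch--Gordan embeddings, and then the coefficients, to be real.
Altogether $F-F^{(0)}$ is expanded in coupling trees of some band limit $B\le2L/\sqrt3+C\sqrt L$, with $\sum|c_\tau|\le N^{Cd}$.

Re-root each tree at its output factor $V_l$.
The invariants with prescribed degrees on all edges of a binary tree form a one-dimensional space.
So the tree, read as a map, is $\pm(2l+1)^{-1/2}$ times a composition of at most $d-1$ Clebsch--Gordan couplings $V_{l_1}\times V_{l_2}\to V_{l_3}$.
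Each coupling has norm at most one and degrees at most $B$.

\emph{Step 2 (each coupling is one stable Wigner product).}
We follow the construction of Li et al.~\cite{dpa4} and keep track of sizes.
Load the two operands into real frames $k_1$ and $k_2$, multiply, and read the coefficient of degree $l_3$ in frame $k_3$.
The result is the coupling multiplied by the real Clebsch--Gordan coefficient $\gamma$ of the three frames.

We claim that frames with $|k_i|\le1$ achieve $|\gamma|\ge(B+2)^{-C}$.
The change from complex to real frames is unitary and preserves the span of $|k|\le1$.
It thus suffices to bound one complex $3j$ symbol.
Put $\Sigma=l_1+l_2+l_3$.
The standard closed forms~\cite{brink} are, for $\Sigma=2h$ even,
\[
\begin{pmatrix}l_1&l_2&l_3\\0&0&0\end{pmatrix}^2
=\frac1{\Sigma+1}\binom{2h}{h}^{-1}\prod_{i=1}^3\binom{2(h-l_i)}{h-l_i},
\]
and, for $\Sigma$ odd,
\[
\begin{pmatrix}l_1&l_2&l_3\\1&-1&0\end{pmatrix}^2
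=\frac{(\Sigma+2)(\Sigma-2l_3)(\Sigma-2l_1+1)(\Sigma-2l_2+1)}{4\,l_1(l_1+1)\,l_2(l_2+1)}
\begin{pmatrix}l_1&l_2&l_3+1\\0&0&0\end{pmatrix}^2 .
\]
Since $4^j/(2j+1)\le\binom{2j}{j}\le4^j$, the first expression is at least $(\Sigma+1)^{-4}$.
In the odd case all $l_i\ge1$, the numerator is a positive integer, and $(l_1,l_2,l_3+1)$ is an admissible even triple.
This proves the claim.

Divide the coefficient by $\gamma$, and evaluate all trees in parallel channels with one level per block.
Every operand has norm at most one.
The Wigner product has norm at most $(B+2)^C$, since a band-limited function has supremum at most that multiple of its $L^2$ norm.
A perturbation of one product passes through the coefficient extraction, the division by $\gamma$, and then only through couplings of norm at most one.
For a product in the tree $\tau$ we therefore have $\|\Lambda_p\|\le(B+2)^C|c_\tau|$.
Summing over at most $d$ products per tree gives $\kappa\le N^{Cd}$, which proves (a).

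The same construction, applied to Lemma~\ref{lem:tetra}(ii), realizes $T$ with two blocks of band limit $L$.

\emph{Step 3 (quadratic features are small on the tetrahedron).}
Let $\zeta_i$ be the complex input with $z_i$ in the $i$th slot and zero in the others.
For a homogeneous polynomial map $Q$ of degree at most four, let $\widetilde Q$ be its symmetric multilinear form, extended to complex arguments.
On unit vectors, $\widetilde Q$ is bounded by $C\|Q\|$.

Suppose $Q$ is quadratic and equivariant, with values in a representation of band limit $B$.
Restricted to slots $i\ne j$, the form $\widetilde Q$ is an equivariant linear map on $V_L\otimes V_L$.
By Schur's lemma it vanishes on the degrees above $B$.
Its operator norm is at most its Hilbert--Schmidt norm, which is at most $C(2L+1)\|Q\|$.
Equation~\eqref{eq:delta} now gives
\begin{equation}
\|\widetilde Q(\zeta_i,\zeta_j)\|\le CL\,\delta\,\|Q\| .
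\label{eq:small}
\end{equation}

\emph{Step 4 (the lower bound).}
The maps $f-T$, $a_p$, $b_p$ and $\Lambda_p$ have degree at most $M=\max(4,2^K)$.
Every summand in Eq.~\eqref{eq:identity} is bilinear in two quadratic maps, one of which satisfies Eq.~\eqref{eq:small}.
In the first sum this is $\cP_p(a_p^{(1)},b_p^{(1)})$, and in the second it is $a_p^{(2)}$.

Polarize Eq.~\eqref{eq:identity} at $(\zeta_1,\zeta_2,\zeta_3,\zeta_4)$.
Each summand becomes an average over the ways of splitting the four inputs into two pairs.
Bound the homogeneous parts by Eq.~\eqref{eq:markov}, which costs a total factor of at most $M^4$ in either sum.
With the definition~\eqref{eq:kappa}, we obtain
\[
\bigl|\widetilde{f^{(4)}}(\zeta_1,\zeta_2,\zeta_3,\zeta_4)\bigr|\le CM^4L\,\delta\,\kappa .
\]
Equation~\eqref{eq:markov} also gives $\|f^{(4)}-T\|\le M^4\|f-T\|$.
Finally, by Lemma~\ref{lem:tetra}(i),
\[
|\widetilde T(\zeta_1,\zeta_2,\zeta_3,\zeta_4)|=\tfrac1{24}|T(z_1,z_2,z_3,z_4)|\ge c .
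\]
Hence $c\le CM^4(\|f-T\|+L\delta\kappa)$.
Since $M^4\le256\cdot16^K$, part (b) follows.
\end{proof}

\begin{remark}[The role of depth]
Depth enters part (b) only through Eq.~\eqref{eq:markov}.
If the error and the sensitivity are measured on the complex unit ball, Cauchy's estimate $\|P^{(k)}\|\le\|P\|$ replaces it.
The bound then holds at every depth without the factor $16^{-K}$.
\end{remark}

\end{document}
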